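\documentclass{amsart}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\e{\epsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Friction and the Morse index]{Friction and the Morse index in
fractional Herglotz problems of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether strong friction turns the extremals of the Herglotz
oscillator into minimizers, as it does classically, when the velocity is a
combined Caputo derivative of variable order on a fixed interval $[a,b]$.
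Assume that the left derivative is present, that its order is an entire
function of the current time, and that the right order is smooth. We prove
that the Morse index is then asymptotic to $\kappa(b-a)/4\pi$ as the
friction coefficient $\kappa$ tends to infinity, whatever the orders and the
frequency. We also find the growth constant for smooth positive
time-dependent friction and, for constant friction, the exact exponential
rates of the small eigenvalues. An example shows that the linear law can
fail for a smooth left order of two variables.
\end{abstract}

\maketitle

\section{Introduction}

Fractional derivatives describe systems with memory, and a variable order
lets this memory change with time. A calculus of variations for such
operators, based on a linear combination $\D$ of left and right Caputo
derivatives, is developed in \cite{book}.

In the variational principle of Herglotz the action $z$ is defined by a
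differential equation, which makes it possible to include friction. The
basic example is
$\dot z=\frac12\dot x^2-\frac12\omega^2x^2-\kappa z$, whose extremals solve
$\ddot x+\kappa\dot x+\omega^2x=0$. Here friction helps minimality: if
$\kappa\geq2\omega$, there are no conjugate points, and every extremal
minimizes $z(b)$ among curves with the same endpoints. Fractional versions
of the principle were given in \cite{AM,GTT}. Tavares, Almeida and Torres
\cite{TAT} obtained the necessary optimality conditions for the combined
derivative $\D$ of variable order.

We ask what strong friction does to minimality when $\dot x$ is replaced by
$\D x$. It turns out to create descent directions, at a universal rate.
Suppose that the terminal time is $b$, the left derivative is present, its
order is an entire function of the current time (for instance, a constant
or a polynomial), and the right order is smooth. Then the Morse index
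satisfies
\[
N(\kappa)\sim\frac{\kappa\,(b-a)}{4\pi},\qquad\kappa\to\infty .
\]
The constant does not depend on the orders, on the coefficients of the
combination, or on $\omega>0$. Theorem~\ref{main} proves this and its
extension to time-dependent friction. Theorem~\ref{rates} gives the
exponential size of the eigenvalues responsible for it.

We know of no earlier result in this regime, even for one derivative of
constant order. The spectral asymptotics for fractional Sturm--Liouville
problems in \cite{CK,Tok} concern high eigenvalues of a fixed operator of
constant order. The closest work in spirit is that of Hitrik, Sj\"ostrand
and Vogel \cite{HSV}, who count the exponentially small singular values of
the local operator $\bar\partial$ with an exponential weight. From them we
take the idea of comparing the given weight with an auxiliary one that
solves a double obstacle problem. Encoding left and right fractional
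integrals in one holomorphic function goes back to Carleman \cite{Car}; see
also \cite[\S30]{SKM}. The role of logarithmic potentials was suggested by
the singular values of Cauchy matrices and of finite Hilbert transforms
\cite{BT,BKT}.

\section{Preliminaries}

\subsection{Caputo derivatives of variable order}

Let $I=[a,b]$, let $\alpha,\beta:I^2\to(0,1)$ be of class $C^\infty$, and
let $(\gamma_1,\gamma_2)\in[0,1]^2$. Write
$K(s,\nu)=s^{-\nu}/\Gamma(1-\nu)$.

\begin{definition}[See \cite{TAT}]
The left and right Caputo derivatives of $x$ are
\[
D_+^\alpha x(t)=\int_a^tK(t-\tau,\alpha(t,\tau))x'(\tau)\,d\tau,\qquad
D_-^\beta x(t)=-\int_t^bK(\tau-t,\beta(\tau,t))x'(\tau)\,d\tau,
\]
and the combined derivative is $\D=\gamma_1D_+^\alpha+\gamma_2D_-^\beta$.
\end{definition}

By Schur's test, $\D:H^1(I)\to L^2(I)$ is bounded. We fix $s_0,s_1$ with
$0<s_0<\alpha,\beta<s_1<1$ and put $\beta_0(t)=\beta(t,t)$. By the mean
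value theorem, the kernel
$K_1(t,\tau)=K(\tau-t,\beta(\tau,t))-K(\tau-t,\beta_0(t))$ satisfies
\begin{equation}\label{K1}
|K_1|\leq C(\tau-t)^{1-s_1},\qquad
|\partial_tK_1|+|\partial_\tau K_1|\leq C(\tau-t)^{-s_1}.
\end{equation}

\subsection{The Herglotz oscillator}

Let $\omega>0$ and let $r\in C^\infty(I)$ be positive. The problem is to
minimize $z(b)$ over $x\in C^1(I)$, where
\begin{equation}\label{problem}
\dot z=\tfrac12(\D x)^2-\tfrac12\omega^2x^2-\kappa\,r(t)z,\qquad
x(a)=x_a,\quad z(a)=z_a .
\end{equation}
The integrating factor of \cite{TAT} is $\lambda=e^{2\kappa\varphi}$, with
$\varphi(t)=\frac12\int_a^tr$, and
\[
\lambda(b)z(b)=z_a+\frac12\int_a^b\lambda\bigl((\D x)^2-\omega^2x^2\bigr)dt .
\]
This functional is quadratic, so its second variation is the same at every
extremal.

\begin{definition}
The Morse index $N(\kappa)$ is the supremum of the dimensions of the
subspaces of $\{x\in C^1(I):x(a)=0\}$ on which the last integral is negative
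definite. With $X=C_c^\infty((a,b);\R)$, the min--max eigenvalues of the
problem are
\[
\Lambda_n(\kappa)=\inf_{\substack{V\subset X\\ \dim V=n}}\
\max_{0\neq x\in V}\frac{\int_a^b\lambda(\D x)^2dt}{\int_a^b\lambda x^2dt}.
\]
\end{definition}

Since $X$ is dense in $H^1_0(I)$ and $x(b)=0$ is a single linear condition,
\begin{equation}\label{index}
\#\{n:\Lambda_n<\omega^2\}\leq N(\kappa)\leq\#\{n:\Lambda_n<\omega^2\}+1 .
\end{equation}
Thus our results also hold if $x(b)$ is prescribed.

\subsection{Semiclassical calculus}

Put $h=1/\kappa$, $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and
\[
\Op(p)u(t)=\frac1{2\pi h}\iint e^{i(t-\tau)\xi/h}p(t,\xi)u(\tau)\,d\tau\,d\xi .
\]
The class $S^k$ consists of the symbols with
$|\partial_t^i\partial_\xi^jp|\leq C_{ij}\langle\xi\rangle^{k-j}$. We write
$\|u\|$ for the $L^2$ norm and $\|u\|_k=\|\Op(\langle\xi\rangle^k)u\|$.
Remainders in identities between functions are measured in $L^2$. Constants
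and $o(1)$ terms, as $h\to0$, never depend on the function being estimated.
An operator is \emph{negligible} if its norm from $\|\cdot\|_{-1}$ to
$\|\cdot\|$ is $O(h^\infty)$, that is, $O(h^M)$ for every $M$.

We use the following standard facts \cite[Chapters 4 and 9]{Zw}, for
$p\in S^j$, $q\in S^k$ and $0<h\leq1$.
\begin{enumerate}
\item[(S1)] $\|\Op(p)u\|_i\leq C\|u\|_{i+j}$, and
\[
\Op(p)\Op(q)-\Op(pq)\in h\Op(S^{j+k-1}),\quad
\Op(p)^*-\Op(\bar p)\in h\Op(S^{j-1}).
\]
The same holds with the Schwartz class in place of all the symbol classes.
If $p$ and $q$ have disjoint supports, then $\Op(p)\Op(q)$ is negligible.
\item[(S2)] If $\theta\in C_c^\infty(\R)$ is real, then up to a negligible
operator $e^{i\theta/h}\Op(p)e^{-i\theta/h}$ has a symbol in $S^j$ supported
in the support of $p(t,\xi-\theta'(t))$.
\item[(S3)] (Sharp G\aa rding inequality.) If $p\in S^1$ and $\re p\geq0$,
then $\re\langle\Op(p)u,u\rangle\geq-Ch\|u\|^2$.
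\item[(S4)] The squared Hilbert--Schmidt norm of $\Op(p)$ is
$(2\pi h)^{-1}\iint|p|^2$.
\end{enumerate}
The bounds involve finitely many seminorms of each symbol, linearly. Hence,
if the seminorms grow like powers of $|\log h|$, the remainders in (S1) and
(S3) are still $o(1)$. If such a symbol is uniformly bounded and supported
in a fixed compact set, its operator is uniformly bounded on $L^2$, by the
Calder\'on--Vaillancourt theorem for the classes $S_\delta$ of \cite{Zw}.

The next lemma is a trace argument of the kind used by Landau \cite{Lan}.

\begin{lemma}\label{count}
Let $p\in C_c^\infty(\R^2)$ and $\e>0$, and let $h$ be small.
\begin{enumerate}
\item[(i)] We have $\|\Op(p)u\|\leq Ch\|u\|_{-1}$ on a subspace of $L^2(\R)$
of complex codimension at most $(|\supp p|+\e)/2\pi h$.
\item[(ii)] Suppose that $0\leq p\leq1$, that $p$ is even in $\xi$, and that
$\supp p\subset E\times\R$ with $E$ open. Then
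$\|\Op(p)u\|\geq\frac12\|u\|$ on a space of real functions in $L^2(E)$ of
dimension at least $(\iint(2p^4-p^2)-\e)/2\pi h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\tilde p\in C_c^\infty$, equal to $1$ near $\supp p$, with
$\iint|\tilde p|^2\leq|\supp p|+\e/2$. Let
$Q=\Op(\tilde p)^*\Op(\tilde p)$, and let $\Pi$ be its spectral projection
for $[1-\delta,\infty)$. By (S4), the rank of $\Pi$ obeys the stated bound
if $\delta$ is small. By (S1),
\[
\|(1-\Pi)\Op(p)u\|\leq\delta^{-1}\|(1-Q)\Op(p)u\|\leq Ch\|u\|_{-1}.
\]
So the kernel of $\Pi\Op(p)$ has the required properties.

(ii) The operator $Q=\Op(p)^*\Op(p)$ preserves real functions, and
$\|Q\|\leq1+o(1)$ by (S3). By (S1) and (S4),
$2\pi h\operatorname{tr}(2Q^2-Q)\to\iint(2p^4-p^2)$. Only eigenvalues above
$1/2$ contribute positively to this trace, each by at most $1+o(1)$. Take
the span of the corresponding real eigenfunctions and restrict it to $E$.
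Since $\|\Op(p)1_{\R\setminus E}\|=o(1)$, the restriction is injective and
gives the required space.
\end{proof}

\section{Weighted estimates for the combined derivative}\label{sec:est}

In Sections~\ref{sec:est}--\ref{sec:const} we assume that
\begin{enumerate}
\item[(H1)] $\gamma_1>0$;
\item[(H2)] $\alpha(t,\tau)=\alpha(t)$ is the restriction of an entire
function.
\end{enumerate}
Then $\alpha$ is real on $\R$, but it may leave $(0,1)$ outside $I$. The
order $\beta$ remains an arbitrary smooth function of two variables.

\begin{lemma}\label{range}
The closure of $\D X$ has finite codimension in $L^2(I;\R)$.
\end{lemma}

\begin{proof}
Let $x\in X$ and $u=x'$. Differentiating and using \eqref{K1}, we get
$(\D x)'=\D_0u+\mathcal Ku$ on $I$. Here $\mathcal K$ has kernel
$O(|t-\tau|^{-s_1})$, so it is bounded on $L^2(I)$, and $\D_0$ is the
operator with $h=1$ and symbol
$\gamma_1(i\xi)^{\alpha(t)}+\gamma_2(-i\xi)^{\beta_0(t)}$. The real part of
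this symbol is at least $c|\xi|^{s_0}$ for $|\xi|\geq1$, and bounded
frequencies contribute a bounded operator. Hence (S3) gives
\[
-\langle\D x,x''\rangle\geq c\|x'\|_{H^{s_0/2}}^2-C\|x'\|^2,
\]
which extends by density to $x\in H_0^2(I)$. A function orthogonal to
$\D X$, to $1$ and to $t$ equals $x''$ for some $x\in H_0^2(I)$, and then
$\langle\D x,x''\rangle=0$. So $\|x'\|_{H^{s_0/2}}\leq C\|x'\|$. By
Rellich's theorem, these functions form a finite-dimensional space.
\end{proof}

\begin{definition}
A \emph{weight} is a bounded holomorphic function $\Phi$ on the upper
half-plane, smooth up to $\R$, whose boundary values $\psi+i\theta$ satisfy
$\psi'>0$ on $I$ and $\theta'\in L^1(\R)$. We associate with it the measures
\[
\mu_\pm(A)=\frac1\pi\int_A\max(\pm\theta',0)\,dt .
\]
\end{definition}

Fix a weight and extend $\beta_0$ smoothly. Choose a compact interval $J$,
with $I$ in its interior, on which $\psi'>0$ and $s_0<\alpha,\beta_0<s_1$.
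Choose $a_0<a$ and $\rho\in C_c^\infty(\operatorname{int}J;[0,1])$ with
$\rho=1$ near $[a_0,b]$. On $J$, put
\[
m=\gamma_1h^{-\alpha}+\gamma_2h^{-\beta_0},\qquad
c_1=\gamma_1h^{-\alpha}/m,\qquad c_2=\gamma_2h^{-\beta_0}/m=1-c_1 .
\]
The $j$th derivatives of $\log m$, $c_1$ and $c_2$ are $O(|\log h|^j)$ for
$j\geq1$. In particular, multiplication by $c_1$ or $c_2$, cut off to $J$,
is uniformly bounded for $\|\cdot\|_{-1}$.

To each $x\in X$ we attach the functions
\[
v=m\,e^{\psi/h}x,\qquad y=e^{\psi/h}\D x\quad\text{on }I,
\]
and we extend $x$, $v$ and $y$ by zero. For $\nu\in\{\alpha,\beta_0\}$ and
$t\in J$, define
\[
g_\nu(t)=-\int_t^\infty K(\tau-t,\nu(t))x'(\tau)\,d\tau,\qquad
P_\nu=\Op\bigl(\rho\,(\psi'-i\xi)^{\nu}\bigr).
\]
The symbol of $P_\nu$ belongs to $S^1$, and $P_\nu$ preserves real
functions. We first show that right derivatives behave well under the
increasing weight $e^{\psi/h}$.

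\begin{lemma}\label{right}
For $x\in X$ and $\nu\in\{\alpha,\beta_0\}$,
\[
\rho\,h^\nu m\,e^{\psi/h}g_\nu=P_\nu v+o(1)\|v\|,\qquad
\|e^{\psi/h}(D_-^\beta x-g_{\beta_0})\|_{L^2(I)}=o(1)\|v\| .
\]
\end{lemma}

\begin{proof}
Let $C_\nu=\nu/\Gamma(1-\nu)$. An integration by parts and the identity
$\zeta^\nu=C_\nu\int_0^\infty(1-e^{-\zeta s})s^{-1-\nu}ds$, valid for
$\re\zeta>0$, give
\begin{align*}
g_\nu(t)&=C_\nu\int_0^\infty\bigl(x(t)-x(t+s)\bigr)s^{-1-\nu}ds,\\
P_\nu v(t)&=\rho\,h^\nu C_\nu\int_0^\infty
\bigl(v(t)-e^{-\psi'(t)s/h}v(t+s)\bigr)s^{-1-\nu}ds .
\end{align*}
So the first error is an integral operator applied to $v$. For $t\in J$ and
$t+s\in I$, its kernel is bounded by
\[
Cs^{-1-s_1}\Bigl|\frac{m(t)}{m(t+s)}e^{\frac{\psi(t)-\psi(t+s)}h}
-e^{-\frac{\psi'(t)s}h}\Bigr|
\leq Cs^{-s_1}\Bigl(\frac sh+|\log h|\Bigr)e^{-cs/h}.
\]
The integral of this bound over $s>0$ is $O(h^{1-s_1}|\log h|)$, and Schur's
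test applies. By \eqref{K1},
$D_-^\beta x-g_{\beta_0}=\int_t^b\partial_\tau K_1\,x\,d\tau$. The kernel of
the second error is therefore $O(s^{-s_1}e^{-cs/h})$, and we conclude in the
same way.
\end{proof}

For the left derivative the corresponding kernel is exponentially large. We
control it by joining $D_+^\alpha x$ and $g_\alpha$ in one holomorphic
function. Fix a real $\chi\in C^\infty(\R)$ with $\chi=0$ on
$(-\infty,a_0]$ and $\chi=\alpha$ on $[a,\infty)$.

\begin{lemma}\label{holo}
Let $\e>0$. There exist $R>0$, subspaces $X_h^0\subset X$ of codimension at
most $\e/h+1$, and real-linear maps $x\mapsto Z$ from $X_h^0$ to
$L^2(\R;\mathbb C)$ such that
\begin{gather}
Z=e^{\psi/h}\bigl(D_+^\alpha x-e^{-i\pi\alpha}g_\alpha\bigr)
\quad\text{on }I,\label{Z1}\\
\im Z=\rho\sin(\pi\chi)\,e^{\psi/h}g_\alpha\quad\text{on }\R.\label{Z2}
\end{gather}
Moreover, let $\Sigma=\{(t,\xi):|t|\leq2R,\ \xi\geq-\theta'(t)\}$. If a
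fixed $p\in S^0$ vanishes near $\Sigma$ and for large positive $\xi$, then
\begin{equation}\label{WF}
\|\Op(p)Z\|=O(h^\infty)\bigl(\|v\|+\|Z\|_{-1}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
With the principal branch of the power, the function
\[
F(\zeta)=\int_a^b(\tau-\zeta)^{-\alpha(\zeta)}x'(\tau)\,d\tau
\]
is holomorphic for $\im\zeta>0$ and continuous up to $\R$. On $J$ we have
$F=\Gamma(1-\alpha)(e^{i\pi\alpha}D_+^\alpha x-g_\alpha)$, where
$D_+^\alpha x=0$ to the left of $a$. Also, $F$ is real on $(-\infty,a]$ and
$e^{-i\pi\alpha}F$ is real on $[b,\infty)$.

Let $l=\max_J|t|$ and $M_0=\sup|\Phi|$. Choose $R\geq4l$ with
$\e\log(R/2l)\geq2M_0+1$. Take a real $\eta\in C_c^\infty(\{|\zeta|<2R\})$
equal to $1$ for $|\zeta|\leq R$, and a positive $A\in C^\infty(\R)$ equal
to $1/\Gamma(1-\alpha)$ on $J$. Set
\[
W=\eta\,e^{\Phi/h}F,\qquad Z=A\,e^{-i\pi\chi}e^{-i\theta/h}\,W|_\R .
\]
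The boundary values of $F$ give \eqref{Z1} and \eqref{Z2}, because
$g_\alpha=0$ to the right of $b$.

Let $X_h^0$ consist of the $x\in X$ orthogonal to all polynomials of degree
less than $\e/h$. For $R\leq|\zeta|\leq2R$ and $\im\zeta>0$, write
\[
F(\zeta)=\int_a^b\alpha(\zeta)(\tau-\zeta)^{-1-\alpha(\zeta)}x(\tau)\,d\tau .
\]
The kernel extends holomorphically to $|\tau|\leq R/2$, with a bound
independent of $\zeta$. Subtracting its Taylor polynomial at $\tau=0$, we
get $|F(\zeta)|\leq C(2l/R)^{\e/h}\|x\|$. Since
$\|x\|\leq Ce^{M_0/h}\|v\|$, it follows that
$|\bar\partial W|\leq Ce^{-1/h}\|v\|$ in the upper half-plane. For
$\xi\leq0$, Stokes' formula now gives
\[
\Bigl|\int_\R We^{-it\xi}dt\Bigr|
\leq2\iint_{\im\zeta>0}|\bar\partial W|\,e^{\xi\im\zeta}
\leq Ce^{-1/h}\langle\xi\rangle^{-1}\|v\| .
\]
Hence $W=\Op(p^\sharp)W+O(e^{-1/h})\|v\|$ whenever $p^\sharp\in S^0$ is the
product of a cutoff in $t$ equal to $1$ on $[-2R,2R]$ and a cutoff in $\xi$
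equal to $1$ on $[0,\infty)$. We can choose the support of $p^\sharp$
disjoint from that of $p(t,\xi-\theta'(t))$. After cutting off $\theta$ far
away, (S1) and (S2) show that
$\Op(p)e^{-i\theta/h}\Op(Ae^{-i\pi\chi}p^\sharp)$ is negligible. As
$\|W\|_{-1}\leq C\|Z\|_{-1}$, this proves \eqref{WF}.
\end{proof}

Combining Lemma~\ref{right} with \eqref{Z1} and \eqref{Z2}, we obtain
\begin{align}
\gamma_1\im Z&=\sin(\pi\chi)\,c_1P_\alpha v+o(1)\|v\|
&&\text{on }\R,\label{A}\\
y&=\gamma_1Z+e^{-i\pi\alpha}c_1P_\alpha v+c_2P_{\beta_0}v+o(1)\|v\|
&&\text{on }I.\label{B}
\end{align}

The next result is our main estimate. For $G=\emptyset$, it is a Carleman
inequality that holds on a subspace of explicit codimension.

\begin{theorem}\label{obs}
Let $G\subset(a,b)$ be open, possibly empty, and let $\e$, $X_h^0$ and $Z$
be as in Lemma~\ref{holo}. For small $h$ there is a subspace
$X_h\subset X_h^0$, of codimension at most $(\mu_+(\R\setminus G)+3\e)/h$ in
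$X$, on which
\begin{equation}\label{carleman}
\|v\|+\|Z\|_{-1}\leq C\bigl(\|y\|+\|v\|_{L^2(G)}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We write $\E$ for a quantity of the form
$\|y\|+\|v\|_{L^2(G)}+o(1)(\|v\|+\|Z\|_{-1})$. It suffices to bound the
left-hand side of \eqref{carleman} by $C\E$.

\emph{Step 1: removing the negative frequencies of $Z$.}
The set $S=\Sigma\cap\{\xi\leq0\}$ is compact. So is
$S_0=S\cap\{t\notin G\}$, whose area is at most $\pi\mu_+(\R\setminus G)$.
Choose $p_0\in C_c^\infty(\R^2)$, equal to $1$ near $S_0$, with
$|\supp p_0|\leq|S_0|+\e$. Then choose $p_1\in C_c^\infty(G\times\R)$ such
that $(1-p_0)(1-p_1)$ vanishes near $S$. By compactness, this product
vanishes near $\Sigma\cap\{\xi\leq\delta\}$ for some $0<\delta<\e/(b-a)$.

Let $\sigma(\xi)$ be smooth, real and odd, with $\sigma=1$ on
$[\delta,\infty)$. Decompose
\[
1-\sigma=(1-\sigma)(1-p_0)(1-p_1)+(1-\sigma)(1-p_0)p_1+(1-\sigma)p_0
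\]
and apply the three operators to $Z$. The first gives $O(\E)$ by
\eqref{WF}. The second symbol is compactly supported in $G\times\R$, so it
gives $O(\E)$ by \eqref{B} and (S1). By Lemma~\ref{count}(i), the third
gives $O(\E)$ once we impose on $x$ at most $(|S_0|+2\e)/\pi h$ real linear
conditions.

Thus $Z=\Op(\sigma)Z+O(\E)$. Since $\Op(\sigma)$ maps real functions to
purely imaginary ones,
\begin{equation}\label{hilbert}
\re Z=i\Op(\sigma)\im Z+O(\E).
\end{equation}
Together with \eqref{A}, this yields
\begin{equation}\label{Zv}
\|Z\|_{-1}\leq C(\|v\|+\E).
\end{equation}

\emph{Step 2: an elliptic equation for $v$.}
Take the real part of \eqref{B} and insert \eqref{hilbert} and \eqref{A}.
By (S1), $y=\Op(q)v+O(\E)$ on $I$, where
\[
q=\rho\Bigl[c_1\bigl(\cos\pi\alpha+i\sigma(\xi)\sin\pi\alpha\bigr)
(\psi'-i\xi)^\alpha+c_2(\psi'-i\xi)^{\beta_0}\Bigr].
\]
Therefore
\begin{equation}\label{qv}
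\|\Op(q)v\|_{L^2(I)}\leq C\E .
\end{equation}
For $\xi\geq\delta$, put $\vartheta=\arctan(\xi/\psi')\in(0,\pi/2)$. The two
terms of $q$ have arguments $\alpha(\pi-\vartheta)$ and $-\beta_0\vartheta$,
which differ by at most $\pi s_1<\pi$. For large $\xi$, both arguments have
modulus at most $\pi s_1/2$. Since $c_1+c_2=1$ and
$q(t,-\xi)=\overline{q(t,\xi)}$, we get, uniformly in $h$,
\begin{equation}\label{ell}
|q|\geq c\ \text{ on }I\times\{|\xi|\geq\delta\},\qquad
\re q\geq c\rho\langle\xi\rangle^{s_0}-C\ \text{ on }\R^2 .
\end{equation}

\emph{Step 3: the bound for $v$.}
As $v$ is supported in $I$, (S3), \eqref{qv} and \eqref{ell} give
$\|v\|_{s_0/2}\leq C(\|v\|+\E)$. Hence there is
$\sigma_1\in C_c^\infty(\R)$, independent of $h$, with
\[
\|v-\Op(\sigma_1(\xi))v\|\leq\tfrac12(\|v\|+\E).
\]
On $I\times\R$, write $\sigma_1=p_2+p_3$, where
$p_2\in C_c^\infty((a,b)\times\{|\xi|>\delta\})$, $p_3\in C_c^\infty(\R^2)$
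and $|\supp p_3|\leq2\delta(b-a)+\e\leq3\e$. If $\rho_2\in C_c^\infty(a,b)$
equals $1$ near the projection of $\supp p_2$, then
\[
\Op(p_2)v=\Op(p_2/q)\,\rho_2\Op(q)v+o(1)\|v\|=O(\E).
\]
By Lemma~\ref{count}(i), at most $4\e/\pi h$ further real conditions ensure
that $\Op(p_3)v=o(1)\|v\|$. Thus
$\|v\|=\|v\|_{L^2(I)}\leq\frac12\|v\|+C\E$, and \eqref{Zv} completes the
estimate. The total number of conditions is at most
$(\mu_+(\R\setminus G)+\e+6\e/\pi)/h+1$, which is within the stated bound
for small $h$.
\end{proof}

We now construct many functions whose derivative is small and essentially
supported in a given set.

\begin{theorem}\label{modes}
Let $E,G\subset(a,b)$ be open and let $\e>0$. For small $h$ there is a
subspace of $X$, of dimension at least
$(\mu_-(E)-\mu_+(\R\setminus G)-4\e)/h$, on which
\[
\|y\|\leq C\|v\|_{L^2(G)},\qquad
\|y\|_{L^2(I\setminus E)}\leq e^{-1/h^2}\|y\| .
\]
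\end{theorem}

\begin{proof}
The open set $U=\{(t,\xi):t\in E,\ |\xi|<-\theta'(t)\}$ has area
$2\pi\mu_-(E)$, is symmetric in $\xi$, and does not meet $\Sigma$. For
$x\in X_h^0$, write $\mathcal M=\|v\|+\|Z\|_{-1}+\|y\|$. We claim that
\begin{equation}\label{hole}
\|\Op(p)y\|=o(1)\mathcal M\quad\text{for every }p\in C_c^\infty(U).
\end{equation}

By \eqref{WF} and the symmetry of $U$, both $\Op(p)Z$ and $\Op(p)\im Z$ are
$O(h^\infty)\mathcal M$ for all such $p$. Let $\rho_1\in C_c^\infty(E)$
equal $1$ near the projection of $\supp p$, and put
$f_h=\rho_1h^\alpha m/\sin\pi\alpha$. The family $hf_h$ is bounded in
$C_c^\infty$. Inserting $\Op(p')$, with $p'\in C_c^\infty(U)$ equal to $1$
near $\supp p$, we see that $\Op(p)(f_h\im Z)=O(h^\infty)\mathcal M$.

By \eqref{Z2} and Lemma~\ref{right},
$f_h\im Z=\rho_1P_\alpha v+o(1)\|v\|$. The symbol of $P_\alpha$ is
independent of $h$ and does not vanish on $U$. Dividing $p$ by it, we get
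$\Op(p)v=o(1)\mathcal M$ for every $p\in C_c^\infty(U)$. Now apply
$\Op(p)\rho_1$ to \eqref{B}. Up to negligible operators, $v$ and $Z$ may be
replaced there by $\Op(p')v$ and $\Op(p')Z$, and \eqref{hole} follows.

Choose $p\in C_c^\infty(U;[0,1])$, even in $\xi$, with
$\iint(2p^4-p^2)\geq|U|-\e$. Intersect the space given by
Lemma~\ref{count}(ii) with $e^{\psi/h}\,\overline{\D X}$. By
Lemma~\ref{range}, this lowers its dimension by a bounded amount. For each
$h$, approximate a basis of the intersection closely enough by elements of
$e^{\psi/h}\D X$. We obtain $V\subset X$, with
$\dim V\geq(\mu_-(E)-\e)/h$, on which
\[
\|\Op(p)y\|\geq\tfrac13\|y\|,\qquad
\|y\|_{L^2(I\setminus E)}\leq e^{-1/h^2}\|y\| .
\]
On $V\cap X_h$, \eqref{hole} and \eqref{carleman} give
$\|y\|\leq o(1)(\|y\|+\|v\|_{L^2(G)})$. This subspace has the required
properties.
\end{proof}

\begin{corollary}\label{compare}
Let $\Phi$ be a weight, let $d=\varphi-\psi$ on $I$, let $E,G\subset(a,b)$
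be open and nonempty, and let $\e>0$. For large $\kappa$, the following
hold.
\begin{enumerate}
\item[(i)] If $n\geq(\mu_+(\R)+\e)\kappa$, then
$\Lambda_n\geq c\,\kappa^{2\min_I\alpha}\,e^{-2\kappa(\max_Id-\min_Id)}$.
\item[(ii)] If $1\leq n\leq(\mu_-(E)-\mu_+(\R\setminus G)-\e)\kappa$, then
$\Lambda_n\leq C\kappa^2e^{-2\kappa(\inf_Gd-\sup_Ed)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quotient defining $\Lambda_n$ equals
$\|e^{\kappa d}y\|^2/\|e^{\kappa d}v/m\|^2$, and
$\gamma_1\kappa^{\min_I\alpha}\leq m\leq2\kappa$ on $I$. For (i), use
Theorem~\ref{obs} with $G=\emptyset$ and $\e/4$; every $n$-dimensional
subspace of $X$ then meets $X_h$ nontrivially. For (ii), use
Theorem~\ref{modes} with $\e/4$.
\end{proof}

\section{The Morse index}

Consider the Chebyshev expansion
$\varphi\bigl(\frac{a+b}2+\frac{b-a}2\cos\vartheta\bigr)
=\sum_{j\geq0}\varphi_j\cos j\vartheta$, and define
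\begin{equation}\label{const}
\N=\frac1{2\pi}\int_0^\pi
\Bigl|\sum_{j\geq1}j\varphi_j\cos j\vartheta\Bigr|\,d\vartheta .
\end{equation}
This number is positive and depends only on the friction profile $r$. For
$r\equiv1$ we have $\varphi_1=(b-a)/4$ and $\varphi_j=0$ for $j\geq2$, so
$\N=(b-a)/4\pi$.

\begin{theorem}\label{main}
Assume \textup{(H1)} and \textup{(H2)}, with $\beta$ smooth and $r$ smooth
and positive. For every $\e>0$ there is $c>0$ such that, for large $\kappa$,
\begin{align*}
\Lambda_n(\kappa)&\leq e^{-c\kappa}
&&\text{if }1\leq n\leq(\N-\e)\kappa,\\
\Lambda_n(\kappa)&\geq c\,\kappa^{2\min_I\alpha}
&&\text{if }n\geq(\N+\e)\kappa .
\end{align*}
Consequently, for every $\omega>0$, the Morse index of problem
\eqref{problem} satisfies
\[
\lim_{\kappa\to\infty}\frac{N(\kappa)}\kappa=\N .
\]
\end{theorem}

\begin{proof}
We only have to construct suitable weights. An increasing affine change of
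variable maps weights to weights and preserves the masses of $\mu_\pm$, so
we describe them for $I=[-1,1]$. The function
\[
\Phi_0(\zeta)=\sum_{j\geq0}\varphi_j\bigl(\zeta-\sqrt{\zeta^2-1}\bigr)^j,
\qquad\bigl|\zeta-\sqrt{\zeta^2-1}\bigr|\leq1,
\]
is bounded and holomorphic in the upper half-plane and continuous up to
$\R$. Its real part is $\varphi$ on $I$. Its imaginary part $\theta_0$
vanishes on $\R\setminus I$, and
$\theta_0(\cos\vartheta)=-\sum_j\varphi_j\sin j\vartheta$. So $\theta_0'$ is
integrable, is continuous on $(-1,1)$, and has positive and negative parts
of integral $\pi\N$ each.

We next smooth $\Phi_0$ without changing its real part on $I$. For real
$f\in C_c^\infty(\R)$, let
$\mathcal Cf(\zeta)=\frac1{\pi i}\int\frac{f(s)}{s-\zeta}\,ds$. This function
is bounded, holomorphic and smooth up to $\R$, where its real part is $f$.
For $f$ with fixed support, $\|(\mathcal Cf)'\|_{L^1(\R)}\leq C\|f\|_{C^2}$.

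Extend $\varphi$ smoothly and repeat the construction of $\Phi_0$ on a
slightly larger interval. The Chebyshev coefficients vary continuously and
decay rapidly, uniformly, so $\theta_0'$ changes arbitrarily little in
$L^1$. Then convolve in the real direction with a narrow mollifier. Near
$I$, the real part now differs from $\varphi$ by a function that is
arbitrarily small in $C^2$. Cut this function off and subtract its image
under $\mathcal C$. We obtain weights $\Phi$ with $\psi=\varphi$ on $I$ and
with $\|\theta'-\theta_0'\|_{L^1}$ as small as we please. For them $d=0$, and
Corollary~\ref{compare}(i) gives the lower bound.

For the upper bound, choose open sets $E$ and $G$ whose closures are compact
subsets of $\{t\in(-1,1):\theta_0'<0\}$ and $\{t\in(-1,1):\theta_0'>0\}$,
respectively. If they are large enough, one of the above weights satisfies
\[
\mu_-(E)-\mu_+(\R\setminus G)>\N-\e/2 .
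\]
Take a real $f\in C_c^\infty$ with $f=1$ on $E$ and $f=0$ on $G$. For small
$\delta>0$, the function $\Phi+\delta\,\mathcal Cf$ is a weight that
satisfies the same inequality. It has $d=-\delta f$, so
Corollary~\ref{compare}(ii) gives $\Lambda_n\leq C\kappa^2e^{-2\delta\kappa}$
for $n\leq(\N-\e)\kappa$. The statement on $N(\kappa)$ follows from
\eqref{index}.
\end{proof}

\begin{remark}
For the ordinary derivative and $r\equiv1$ one has
$\Lambda_n=\kappa^2/4+n^2\pi^2/(b-a)^2$. Thus $N(\kappa)/\kappa$ tends to $0$
at order one, but to $(b-a)/4\pi$ at every constant order below one.
Hypothesis (H1) is also needed. If $\gamma_1=0<\gamma_2$, then
Lemma~\ref{right}, with $\psi=\varphi$, and (S3) give $\|y\|\geq c\|v\|$ on
all of $X$, so $\Lambda_1\to\infty$.
\end{remark}

\section{The case of constant friction}\label{sec:const}

For $r\equiv1$ we can determine how small the eigenvalues are. For
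$0\leq k\leq1$, put $k'=\sqrt{1-k^2}$ and
\[
B(k)=\int_0^k\sqrt{\frac{k^2-t^2}{1-t^2}}\,dt
=k^2\int_0^1\sqrt{\frac{1-u^2}{1-k^2u^2}}\,du .
\]
This is an increasing homeomorphism of $[0,1]$. In terms of the complete
elliptic integrals, $B(k)=\mathbf E(k)-k'^2\mathbf K(k)$.

\begin{theorem}\label{rates}
Assume \textup{(H1)} and \textup{(H2)}, with $\beta$ smooth and $r\equiv1$.
Let $0<k<1$. If $\kappa\to\infty$ and $n/\kappa\to\frac{b-a}{4\pi}B(k')$,
then
\[
\frac1\kappa\log\Lambda_n(\kappa)\longrightarrow-(b-a)B(k).
\]
\end{theorem}

\begin{proof}
We first construct the weights for $I=[-1,1]$. In the upper half-plane,
$(\zeta^2-k^2)/(\zeta^2-1)$ omits $(-\infty,0]$. Using the principal square
root, let $\Phi_k$ be a primitive of
\[
\Phi_k'(\zeta)=\frac12\Bigl(1-\sqrt{\frac{\zeta^2-k^2}{\zeta^2-1}}\Bigr).
\]
The derivative is $O(|\zeta|^{-2})$ at infinity and has integrable
singularities. Hence $\Phi_k$ is bounded and continuous up to $\R$.

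Put $E=(-1,-k)$ and $G=(k,1)$. The boundary values $\psi_k+i\theta_k$
satisfy
\begin{align*}
\psi_k'&=\tfrac12,&
\theta_k'&=\tfrac12\operatorname{sgn}(t)\sqrt{\tfrac{t^2-k^2}{1-t^2}}
&&\text{on }E\cup G,\\
\psi_k'&=\tfrac12\Bigl(1-\sqrt{\tfrac{k^2-t^2}{1-t^2}}\Bigr),&
\theta_k'&=0&&\text{on }(-k,k),
\end{align*}
and $\theta_k'=0$ outside $I$. Thus $\psi_k'\geq(1-k)/2$ on $(-1,1)$. The
function $d=\varphi-\psi_k$ is nondecreasing, and it is constant on $E$ and
on $G$. Therefore
\begin{equation}\label{q1}
\max_Id-\min_Id=\inf_Gd-\sup_Ed=B(k).
\end{equation}
The substitution $t^2=1-u^2$ gives
\begin{equation}\label{q2}
\mu_+(\R)=\mu_-(E)=\frac1{2\pi}\int_k^1\sqrt{\frac{t^2-k^2}{1-t^2}}\,dt
=\frac{B(k')}{2\pi},\qquad\mu_+(\R\setminus G)=0 .
\end{equation}
Now convolve $\Phi_k(\zeta/(1+\delta))$, in the real direction, with a
nonnegative mollifier supported in $(-\delta/2,\delta/2)$. The result is a
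weight. As $\delta\to0$, we have $\psi\to\psi_k$ uniformly on $I$ and
$\theta'\to\theta_k'$ in $L^1$. So \eqref{q1} and \eqref{q2} hold for genuine
weights, up to arbitrarily small errors.

For a general interval, transport these weights by the affine map and
multiply them by $(b-a)/2$. The quantities in \eqref{q1} and \eqref{q2} are
multiplied by the same factor. Corollary~\ref{compare} then shows that
\begin{align*}
\lim\tfrac n\kappa>\tfrac{b-a}{4\pi}B(k')&\quad\Longrightarrow\quad
\liminf\tfrac1\kappa\log\Lambda_n\geq-(b-a)B(k),\\
\lim\tfrac n\kappa<\tfrac{b-a}{4\pi}B(k')&\quad\Longrightarrow\quad
\limsup\tfrac1\kappa\log\Lambda_n\leq-(b-a)B(k).
\end{align*}
These implications hold for every $k\in(0,1)$. Apply the first with a
slightly larger $k$ and the second with a slightly smaller one, and use the
continuity of $B$.
\end{proof}

\section{Illustrative examples}

\begin{example}
On $[0,3]$, take $r\equiv1$, $\gamma_1=\gamma_2=\frac12$,
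$\alpha(t,\tau)=(1+t)/5$ and $\beta(\tau,t)=(4-t)/5$. Orders that depend
only on the current time are those of \cite[Example~3]{TAT}. Here they cross
at $t=3/2$, which has no effect on the limit. The reflection $t\mapsto3-t$
exchanges the two derivatives and changes the sign of $\kappa$ in
$\Lambda_n$. So Theorem~\ref{main} applies to both signs:
\[
N(\kappa)\sim\frac{3|\kappa|}{4\pi},\qquad\kappa\to\pm\infty .
\]
\end{example}

\begin{example}
On $[-1,1]$, assume (H1) and (H2) and let $r(t)=1+\varrho t$ with
$|\varrho|<1$. Then $\varphi_1=\frac12$ and $\varphi_2=\frac\varrho8$, and
the sum in \eqref{const} changes sign once. Hence
\[
\N=\frac1{2\pi}\max_{|t|\leq1}\sqrt{1-t^2}\,\Bigl(1+\frac{\varrho t}2\Bigr).
\]
This exceeds $1/2\pi$ when $\varrho\neq0$, although the total friction
$\int r$ does not depend on $\varrho$.
\end{example}

\begin{example}
We show that (H2) cannot simply be omitted. Let $I=[0,1]$, $r\equiv1$ and
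$(\gamma_1,\gamma_2)=(1,0)$. Using bumps on disjoint intervals of length
comparable to $j^{-2}$, choose real $u_j\in C_c^\infty(0,\frac16)$ with
orthonormal derivatives, and orthonormal real
$w_j\in C_c^\infty(\frac56,1)$. Each $C^k$ norm of these functions grows
polynomially in $j$. With $\e_j=\e\,e^{-\sqrt j}$, the kernel
\[
K_2(t,\tau)=-\sum_j\e_j\,(D_+^{1/2}w_j)(t)\,u_j'(\tau)
\]
is smooth and supported in $[\frac56,1]\times[0,\frac16]$. For
$s\geq\frac13$ we have
\[
\partial_\nu\log K(s,\tfrac12)
=-\log s+\Gamma'(\tfrac12)/\Gamma(\tfrac12)<0 .
\]
So, for small $\e$, the implicit function theorem gives a smooth order
$\alpha(t,\tau)$, equal to $\frac12$ off that support, with
$K(t-\tau,\alpha(t,\tau))=K(t-\tau,\frac12)+K_2(t,\tau)$. Moreover,
$\alpha\to\frac12$ in $C^\infty$ as $\e\to0$.

Let $n=\lfloor\kappa^2/49\rfloor$ and, for $\mathbf c\in\R^n$, put
\[
u=\sum_{j\leq n}\mathbf c_ju_j,\qquad
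x=u+\sum_{j\leq n}\mathbf c_j\e_jw_j .
\]
By construction, $\D x=D_+^{1/2}u$. Require the first $\lceil\kappa\rceil$
moments of $u'$ to vanish. Expanding $(t-\tau)^{-1/2}$ in powers of $\tau/t$
then gives $|\D x(t)|\leq C3^{-\kappa}|\mathbf c|$ for $t\geq\frac12$.
Consequently,
\[
\int_0^1e^{\kappa t}(\D x)^2dt\leq Ce^{\kappa/2}|\mathbf c|^2,\qquad
\int_0^1e^{\kappa t}x^2dt\geq\e^2e^{5\kappa/6-2\kappa/7}|\mathbf c|^2 .
\]
Since $\frac56-\frac27>\frac12$, we get
$N(\kappa)\geq\kappa^2/49-\kappa-2$ for large $\kappa$.

This order is not entire, and it also depends on both variables. We do not
know whether the linear law survives when only one of these two restrictions
in (H2) is removed.
\end{example}

\end{document}
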